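# Multiscale Sinkhorn MPC: The value of replanning in optimal transport over noisy linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to steer $N$ heterogeneous, unconstrained linear agents onto $N$ distinct targets, in any order and with minimum energy, when white noise enters through the input channels. The optimal feedback is known to involve matrix permanents. We propose *multiscale Sinkhorn MPC*, in which the noise level sets the regularization parameter and the population is split recursively. Suppose that the noise level and the state dimension are fixed, the data and the Gramians satisfy uniform bounds, and the formation is regular (for example an evenly filled region, curve or Cantor set). Then the agents reach the targets exactly, and the excess cost per agent tends to zero as $N\to\infty$. This takes polylogarithmically many Sinkhorn iterations in total and $O(N^2)$ operations per feedback evaluation. Fixing the assignment in advance loses order $\log N$ per agent. On a Cantor formation, so does every minimum-energy MPC that aims only at actual targets, however often it reassigns. Finally, $O(\log\log N)$ prescribed coordination instants suffice for a bounded excess per agent on regular formations, and this order is necessary for equally spaced targets on a line.

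## I. Introduction

When a population only has to occupy a formation, the destination of each agent is a decision variable. Ito and Kashima [1] proposed to revise this decision during the motion. Their Sinkhorn MPC interleaves model predictive control (MPC) with Sinkhorn iterations for entropic optimal transport (OT), and directs each agent to a weighted average of the targets. Boundedness and local stability are proved in [1]. Global convergence with exactly computed couplings is proved in [2], and underactuated agents are treated in [3]. These results do not bound the energy spent, and the regularization leaves a steady-state bias. They also leave open what is gained by planning while moving. Without disturbances, a single exact assignment is already optimal.

We therefore consider noisy agents. Wiegerinck, van den Broek and Kappen [4] showed that the optimal input is then an average of single-target inputs over all assignments. Mean-field and belief propagation approximations of this average were tested numerically in [5]. For distinct targets, the weights are ratios of permanents. Permanents are #P-hard to compute [6], and the randomized approximation of [7] takes polynomial time of high degree.

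The same weights define the discrete Schrödinger bridge, whose static coupling converges to the continuum bridge [8], [9]. Density control [10] and its particle approximations [11] prescribe the terminal *law* of the agents. This does not place one agent on each target: independent uniform choices leave about $N/e$ targets empty.

In this paper, we construct an inexpensive feedback that fills every target and is asymptotically optimal per agent. Let $\varepsilon$ be twice the noise intensity. Under Assumption 1 below, with $\varepsilon$ fixed, we prove the following.

1. On regular formations, multiscale Sinkhorn MPC with regularization parameter $\varepsilon$ arrives exactly and has excess cost $o(1)$ per agent. A fixed assignment has excess $\varepsilon\log N+O(1)$. The $o(1)$ bound extends to all polynomially separated formations if permanents of polylogarithmic size are evaluated (Theorem 1, Corollaries 1 and 2).
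2. On regular formations, $O(\log\log N)$ coordination instants give a bounded excess per agent. For integrators and equally spaced targets on a line, every controller with $L$ prescribed instants has excess at least $c\,2^{-L}\log N-C$ per agent (Theorem 2).
3. For integrators and a Cantor formation, unregularized reassignment has excess at least $c\log N-C$ per agent, even if it is performed continuously (Theorem 3).

The construction borrows recursive balancing from [12], randomly shifted grids from [13], the comparison of permanents with matrix scaling from [14], and a rounding step from [15]. Multiscale Sinkhorn solvers for static OT appear in [16]. Partitioned OT for multi-agent control, with descent guarantees, appears in [17]. The main new step is Lemma 4, which shows that splitting the population at a suitable time costs almost no energy.

*Organization:* Section II collects facts on matrix scaling, and Section III states the problem. Section IV gives the controller, and Section V gives examples of formations. Sections VI and VII prove the upper and lower bounds. Section VIII concludes.

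*Notation:* We write $[\![N]\!]=\{1,\dots,N\}$ and $\|x\|_A=(x^\top Ax)^{1/2}$. The vector of ones is $\mathbf 1$, and $\oslash$ is entrywise division. For nonnegative matrices, $\mathrm{KL}(Q\|P)=\sum_{i,j}Q_{ij}\log(Q_{ij}/P_{ij})$. The permanent is $\operatorname{per}K=\sum_\sigma\prod_iK_{i\sigma(i)}$, where $\sigma$ runs over permutations. The sub-Gaussian norm is $\|X\|_\psi=\inf\{c>0:\mathbb E e^{X^2/c^2}\le2\}$. It satisfies $\mathbb Ee^X\le2e^{\|X\|_\psi^2/4}$.

## II. Background on matrix scaling

Let $K$ be a positive $s\times s$ matrix. For $\beta\in\mathbb R^s_{>0}$ and a doubly stochastic $Q$, define

$$P_{ij}=\frac{K_{ij}\beta_j}{(K\beta)_i},\quad D(K,\beta)=\sum_i\log(K\beta)_i-\sum_j\log\beta_j,\quad F(K,Q)=\sum_{i,j}Q_{ij}\log\frac{K_{ij}}{Q_{ij}}. \tag{1}$$

One Sinkhorn iteration replaces $\beta$ by $\beta^+=\mathbf 1\oslash K^\top(\mathbf 1\oslash K\beta)$. Put

$$\omega_i=\max_{j,l}\log(K_{ij}/K_{il}),\qquad \Omega=\log\Bigl(\frac1s\sum_ie^{\omega_i}\Bigr).$$

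We use two classical results. Some $\beta$ makes $P$ doubly stochastic [18]. Every doubly stochastic $s\times s$ matrix has permanent at least $s!/s^s\ge e^{-s}$ [19]. The next lemma is essentially standard; see [14], [15].

**Lemma 1.**

(i) For all $\beta$ and $Q$ as above, $D(K,\beta)=F(K,Q)+\mathrm{KL}(Q\|P)\ge F(K,Q)$, and $\log\operatorname{per}K\ge F(K,Q)-s$.

(ii) After $S\ge1$ iterations from $\beta=\mathbf 1$,

$$\|P^\top\mathbf 1-\mathbf 1\|_1^2\le\frac{2s}{S}\sum_i\omega_i,\qquad \max_{j,l}\frac{\beta_j}{\beta_l}\le e^{2\Omega}.$$

*Proof.* The identity in (i) follows by substitution. Moreover, $\operatorname{per}K=e^{D(K,\beta)}\operatorname{per}P$. Choosing $\beta$ so that $P$ is doubly stochastic gives the permanent bound.

For (ii), let $v=P^\top\mathbf 1$ and $\rho_i=\sum_jP_{ij}/v_j$. Then $\beta^+=\beta\oslash v$ and $\sum_i\rho_i=s$. By the inequalities of Jensen and Pinsker,

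$$D(K,\beta^+)-D(K,\beta)=\sum_i\log\rho_i+\sum_j\log v_j\le-\frac{\|v-\mathbf 1\|_1^2}{2s}.$$

The triangle inequality gives $\|v^+-\mathbf 1\|_1\le\|\rho-\mathbf 1\|_1\le\|v-\mathbf 1\|_1$. The total decrease of $D$ is at most $D(K,\mathbf 1)-F(K,\mathbf 1\mathbf 1^\top/s)\le\sum_i\omega_i$. This proves the first bound.

For the second, normalize $\sum_j\beta_j=1$. Then $K_{ij}/(K\beta)_i\in[e^{-\omega_i},e^{\omega_i}]$. Summing over $i$ and using the Cauchy–Schwarz inequality yields $1/\beta^+_j\in[se^{-\Omega},se^{\Omega}]$. ∎

## III. Problem formulation

On the time interval $[0,1)$, consider

$$dx_i=(A_ix_i+B_iu_i)\,dt+\sqrt{\varepsilon/2}\,B_i\,dw_i,\qquad x_i(0)=x_i^0\in\mathbb R^n,\quad i\in[\![N]\!]. \tag{2}$$

The $w_i$ are independent standard Brownian motions for a filtration $(\mathcal F_t)$, which may also carry random choices of the controller. An input $u=(u_i)_i$ is *admissible* if it is progressively measurable and $\mathbb E\int_0^t\|u\|^2<\infty$ for all $t<1$. The targets $y_1,\dots,y_N\in\mathbb R^n$ are distinct.

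Let $G_i(\tau)=\int_0^\tau e^{A_it}B_iB_i^\top e^{A_i^\top t}dt$.

**Assumption 1.** There are $\kappa\ge1$ and positive integers $r_1,\dots,r_n$ such that, with $\Lambda_h=\operatorname{diag}(h^{r_1},\dots,h^{r_n})$,

$$\kappa^{-1}\Lambda_h^2\preceq G_i(h^2)\preceq\kappa\Lambda_h^2,\qquad\|e^{A_i}x_i^0\|\le\kappa,\qquad\|y_j\|\le\kappa$$

for all $i,j$ and all $h\in(0,1]$. △

The Gramian bounds hold with $r_l=1$ if $A_i$, $B_i$ and $B_i^{-1}$ are uniformly bounded. For double integrators, they hold with $r_l=3$ for positions and $r_l=1$ for velocities. Put $r=\sum_lr_l$. Unless stated otherwise, positive constants $c,C$ depend only on $n,r,\kappa,\varepsilon$.

Write $\tau=1-t$ and $z_i=e^{A_i\tau}x_i$. Without noise, the minimum energy for reaching $y$ at time $1$ and the corresponding input are

$$c_i(t,y)=\|y-z_i\|^2_{G_i(\tau)^{-1}},\qquad u_i^{\rm MPC}(t,y)=B_i^\top e^{A_i^\top\tau}G_i(\tau)^{-1}(y-z_i).$$

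We suppress the dependence on $x_i(t)$. The Gibbs kernel is $K_{ij}(t)=\exp(-c_i(t,y_j)/\varepsilon)$, and $K_{\max}(t)=\max_\sigma\prod_iK_{i\sigma(i)}(t)$.

Define

$$V_t(u)=\mathbb E\Bigl[\int_0^t\|u\|^2+\min_\sigma\sum_ic_i(t,y_{\sigma(i)})\Bigr],\qquad \nu(t)=\frac\varepsilon2\sum_i\log\frac{\det G_i(1)}{\det G_i(1-t)}.$$

Thus $V_t$ is the energy spent so far plus the OT cost of finishing. Pinning a diffusion to a point takes infinite energy. The divergent part $\nu(t)$ does not depend on the controller, so we subtract it.

**Problem 1.** Minimize $V(u):=\liminf_{t\uparrow1}\,[V_t(u)-\nu(t)]$ over admissible inputs. △

Denote the optimal value by $V^*$. We call $V(u)-V^*$ the *excess cost*.

For a nonzero weight $W\ge0$ on label vectors $\lambda\in[\![N]\!]^N$, put

$$Z(t)=\sum_\lambda W(\lambda)\prod_iK_{i\lambda_i}(t). \tag{3}$$

The normalized summands form a probability law on labels. Let $P^Z_{ij}(t)$ be its probability of $\lambda_i=j$, and put $u_i^Z=u_i^{\rm MPC}(t,\sum_jP^Z_{ij}y_j)$. The next lemma is the usual logarithmic transformation, as in [4].

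**Lemma 2.** Let $t<t'<1$, and let $W$ be $\mathcal F_t$-measurable.

(i) For every admissible $u$,

$$\mathbb E\Bigl[\int_t^{t'}\|u\|^2-\varepsilon\log\frac{Z(t')}{Z(t)}\Bigm|\mathcal F_t\Bigr]=\nu(t')-\nu(t)+\mathbb E\Bigl[\int_t^{t'}\|u-u^Z\|^2\Bigm|\mathcal F_t\Bigr]. \tag{4}$$

(ii) Under $u^Z$ from time $t$, the conditional law of the path is obtained as follows. Draw $\lambda$ from the label law at $t$, and run independent bridges of the uncontrolled systems to the points $y_{\lambda_i}$. The label law at $t'$ is the posterior of $\lambda$ given the path up to $t'$.

(iii) Let $W$ be the indicator of a set of permutations. Under $u^Z$ on $[t,1)$, the agents converge almost surely to distinct targets, and $\limsup_{t'\uparrow1}\mathbb E\log(Z(t')/K_{\max}(t'))\le0$.

*Proof.* The function $Ze^{\nu/\varepsilon}$ is a positive combination of uncontrolled transition densities, so it solves the backward Kolmogorov equation. Also $u_i^Z=\frac\varepsilon2B_i^\top\nabla_{x_i}\log Z$, which is Lipschitz in $x$ on $[t,t']$. By Itô's formula, $\varepsilon\log Z+\nu$ has drift $2u^\top u^Z-\|u^Z\|^2$. Its stochastic integral is a martingale because $x$ has second moments. This gives (i).

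The closed loop is the Doob transform by $Ze^{\nu/\varepsilon}$. It is therefore the mixture of the transforms by the summands, which are the bridges. Bayes' rule completes (ii).

In (iii), the limit of the path determines $\lambda$. Hence the posterior probability $\prod_iK_{i\lambda_i}/Z$ of the true label tends to one. Since $Z/K_{\max}\le\min\{N!,\,Z/\prod_iK_{i\lambda_i}\}$, bounded convergence proves the claim. ∎

Parts (i) and (ii) also hold, with the same proof, for a single agent and $N$ targets.

**Proposition 1.** We have $V^*=-\varepsilon\log\operatorname{per}K(0)=-\varepsilon N\log N+O(N)$. If the permutation in $V_t$ must be fixed at time $0$, then $V_t(u)\ge\nu(t)$, and the optimal value is $\min_\sigma\sum_ic_i(0,y_{\sigma(i)})\in[0,CN]$.

*Proof.* Apply (4) to $Z=\operatorname{per}K\ge K_{\max}$ to obtain the lower bound on $V$. By Lemma 2(iii), $u^Z$ attains it. The estimate follows from $e^{-C}\le K_{ij}(0)\le1$. For a fixed permutation, apply (4) to $Z=\prod_iK_{i\sigma(i)}$. ∎

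So replanning can save $\varepsilon\log N+O(1)$ per agent. The next result shows that this saving can be most of the unnormalized cost.

**Proposition 2.** Suppose that $r_l=1$ for all $l$ and that the targets are at least $\kappa^{-1}N^{-1/n}$ apart. Let $t_*=1-N^{-2/n}$. Then every admissible $u$ satisfies

$$V_{t_*}(u)\le2\,(V(u)-V^*)+CN.$$

With a permutation fixed at time $0$, instead, $V_{t_*}(u)\ge\varepsilon N\log N-CN$.

*Proof.* Assumption 1 gives $\nu(t_*)=\varepsilon N\log N+O(N)$, which proves the last claim.

By (4), $\mathbb E[\int_0^t\|u\|^2-\varepsilon\log\operatorname{per}K(t)]-\nu(t)$ is nondecreasing. It is at most $V_t(u)-\nu(t)$, and hence at most $V(u)$. The separation gives $\sum_jK_{ij}(t_*)^{1/2}\le C$, so $\operatorname{per}K(t_*)\le C^NK_{\max}(t_*)^{1/2}$. Therefore $\frac12V_{t_*}(u)\le V(u)+\nu(t_*)+CN$. Now use Proposition 1. ∎

## IV. Combining Sinkhorn MPC and recursive splitting

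If $\beta$ is held fixed, the barycentric input of [1] has the form $u^Z$ with $Z=\prod_i(K\beta)_i$. The agents then move independently, and the numbers heading to different regions fluctuate. We correct these numbers one spatial scale at a time. Each correction is made when most agents have nearly settled on a region, but not yet on a target within it.

Choose a size threshold $b<N$ and a *schedule* of integers $q_0,\dots,q_{L-1}$. Put $p=70r^2$, $q_{-1}=1$, $h_0=1$, $t_0=0$, and

$$h_{k+1}=h_k/q_k,\qquad t_{k+1}=1-(h_k/q_k^2)^2. \tag{5}$$

The conditions (7) below make $t_k$ increasing.

An *$h$-box* is a translate of $\Lambda_h[0,1)^n$. At time $0$, draw $\zeta$ uniformly from $[0,1)^n$. The *level-$k$ grid* is the tiling by $h_k$-boxes with a corner at $\zeta$. These grids are nested.

A *group* is a set $I$ of agents together with a set $J$ of targets of the same size. It is *large* if $|I|>b$, and *small* otherwise. Initially there is one group.

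**Multiscale Sinkhorn MPC:**

1. *Scaling.* At time $t_k$, $k<L$, each large group performs $q_k^p$ Sinkhorn iterations on its submatrix $K_{IJ}(t_k)$, starting from $\mathbf 1$. Call the result $\beta$.
2. *Motion.* On $[t_k,t_{k+1})$, each agent of this group applies
$$u_i=u_i^{\rm MPC}\Bigl(t,\sum_{j\in J}P_{ij}(t)y_j\Bigr),\qquad P_{ij}(t)=\frac{K_{ij}(t)\beta_j}{\sum_{l\in J}K_{il}(t)\beta_l}. \tag{6}$$
3. *Splitting.* At time $t_{k+1}$, each of these agents independently selects a level-$(k+1)$ box $X$ with probability $\sum_{j\in J:\,y_j\in X}P_{ij}(t_{k+1})$. Where a box is selected by more agents than it has targets, surplus agents are reassigned, by any fixed rule, to undersubscribed boxes of the same group. The agents and targets of each box form a new group.
4. *Small groups.* From its creation until time $1$, a small group applies $u^Z$ with $Z=\operatorname{per}K_{IJ}$. △

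In the *committed variant*, a small group instead solves its assignment problem once, when it is created. Each of its agents then applies $u_i^{\rm MPC}$ to its own target. This variant needs no permanents, and no communication between the instants $t_k$.

The marginals of an $s\times s$ permanent take $O(s2^s)$ operations by dynamic programming over subsets. Hence one evaluation of all inputs takes $O(N^2+N2^b)$ arithmetic operations, or $O(N^2)$ in the committed variant. One Sinkhorn iteration in all groups takes $O(N^2)$ operations.

## V. Examples of formations

Let $m_0=1$. For $k\ge1$, let $m_k$ be the largest number of disjoint $h_k$-boxes that each contain more than $b$ targets. At most $m_k$ groups are large on $[t_k,t_{k+1})$, and $m_kb\le N$.

For $\alpha>0$, call the formation *$\alpha$-regular* if, for every $h\in(0,1]$:

- it can be covered by at most $\kappa h^{-\alpha}$ $h$-boxes, and
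- no $h$-box contains more than $\kappa(1+Nh^\alpha)$ targets.

An $h$-box meets at most $3^n$ disjoint $h$-boxes, so regularity gives $m_k\le3^n\kappa h_k^{-\alpha}$.

When $r_l=1$, the following formations are regular with $\kappa$ independent of $N$:

- bounded formations with separation of order $N^{-1/n}$, with $\alpha=n$;
- equally spaced points on a fixed finite union of segments, with $\alpha=1$;
- the midpoints of the $N=2^M$ intervals at stage $M$ of the middle-thirds construction, with $\alpha=\log2/\log3$.

We call the last example the *Cantor formation*. For double integrators, rest states at any of these positions are $3\alpha$-regular.

## VI. Near-optimality of multiscale Sinkhorn MPC

Put $a=1/(4r+2)$, and let $q_*\ge4\kappa^2$ be an integer constant. In Sections VI-A to VI-C, we assume

$$m_L=0,\qquad q_k\ge q_*,\qquad q_{k-1}\le q_k^{1+a},\qquad m_kq_k^p\le N\qquad(0\le k<L). \tag{7}$$

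### A. Distance between an agent and its group

Consider an agent $i$ in a large group $(I,J)$ on $[t_k,t_{k+1})$. Let $G,z$ and $G',z'$ be the values of $G_i(1-t),z_i$ at $t_k$ and $t_{k+1}$. By Assumption 1, (5) and (7),

$$G'\preceq\theta_k^2G,\qquad\theta_k:=\kappa q_{k-1}/q_k^2\le\tfrac12,\qquad\max_{j,l\in J}\|y_j-y_l\|_{G'^{-1}}\le Cq_k^{2r}. \tag{8}$$

By Lemma 2(ii), the motion on this interval can be represented with an auxiliary label $\lambda_i$ of law $P_{i\cdot}(t_k)$. The uncontrolled process $z_i$ has independent Gaussian increments. Gaussian conditioning therefore gives

$$y_{\lambda_i}-z'=G'G^{-1}(y_{\lambda_i}-z)+\xi,\qquad\xi\sim\mathcal N\bigl(0,\tfrac\varepsilon2(G'-G'G^{-1}G')\bigr), \tag{9}$$

where $\xi$ is independent of $\mathcal F_{t_k}$ and $\lambda_i$.

Define

$$d_{i,k}=\max_{j\in J}c_i(t_k,y_j)^{1/2},\qquad d'_{i,k}=\max_{j\in J}c_i(t_{k+1},y_j)^{1/2}.$$

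Set both to zero if the agent is in a small group.

**Lemma 3.** For all $i$ and $k<L$, $\|d_{i,k}+d'_{i,k}\|_\psi\le Cq_k^{3r}$.

*Proof.* By (8), $\|G'G^{-1}v\|_{G'^{-1}}\le\theta_k\|v\|_{G^{-1}}$ for every $v$. Hence (8) and (9) give

$$\|d'_{i,k}\|_\psi\le\theta_k\|d_{i,k}\|_\psi+C_1q_k^{2r},$$

where we also take $C_1\ge\|d_{i,0}\|_\psi$. The target set of an agent only shrinks, even when the agent is reassigned. Thus $d_{i,k+1}\le d'_{i,k}$. By (7),

$$\theta_kq_{k-1}^{2r}\le\kappa q_k^{2r-1/2}\le\tfrac12q_k^{2r}.$$

Induction gives $\|d_{i,k}\|_\psi\le2C_1q_{k-1}^{2r}$ and $\|d'_{i,k}\|_\psi\le2C_1q_k^{2r}$. Finally, $q_{k-1}^{2r}\le q_k^{3r}$. ∎

### B. Cost of one splitting

On $[t_k,t_{k+1})$, with $t_{L+1}=1$, the controller is $u^{Z_k}$, where

$$\log Z_k(t)=\sum_{\text{large}}\bigl(D(K_{IJ}(t),\beta)-|I|\bigr)+\sum_{\text{small}}\log\operatorname{per}K_{IJ}(t). \tag{10}$$

This has the form (3). In view of (4), we need to bound the jumps of $\log Z_k$.

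**Lemma 4.** For $k<L$,

$$\mathbb E\log\frac{Z_k(t_{k+1})}{Z_{k+1}(t_{k+1})}\le CNq_k^{-1/2}.$$

*Proof.* Write $q=q_k$ and $d_i=d_{i,k}+d'_{i,k}$. All matrices below are block diagonal, with one block for each group that is large before the splitting. Let $P$ and $\tilde P$ be the matrix (6) at $t_k$ and $t_{k+1}$, with the same $\beta$. Let $X_i$ be the box selected by agent $i$, and put

$$\pi_i=\sum_{j:\,y_j\in X_i}\tilde P_{ij},\qquad\hat P_{ij}=\tilde P_{ij}\,1\{y_j\in X_i\}/\pi_i.$$

Let $Q$ be any doubly stochastic matrix supported on the new groups. Then $F(K,Q)$ is additive over these groups. Applying Lemma 1(i) to the old and the new groups gives

$$\log\frac{Z_k(t_{k+1})}{Z_{k+1}(t_{k+1})}\le\mathrm{KL}(Q\|\tilde P). \tag{11}$$

We will construct $Q$ by a small change of $\hat P$.

*Step 1: Bounds from the Sinkhorn iterations.* At both $t=t_k$ and $t=t_{k+1}$, for targets $j,l$ in the group of agent $i$,

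$$|\log K_{ij}(t)-\log K_{il}(t)|\le\frac2\varepsilon\,d_i\,\|y_j-y_l\|_{G'^{-1}}\le\bar\omega_i:=Cq^{2r}d_i. \tag{12}$$

By Lemma 3, $\|\bar\omega_i\|_\psi\le Cq^{5r}$. Put $E_0=\|P^\top\mathbf 1-\mathbf 1\|_1$. Lemma 1(ii) and the Cauchy–Schwarz inequality give

$$\mathbb EE_0\le\Bigl(2Nq^{-p}\sum_i\mathbb E\bar\omega_i\Bigr)^{1/2}\le CNq^{-21r}. \tag{13}$$

Let $s_i$ be the size of the group of agent $i$, and let $\Omega_i$ be the quantity $\Omega$ of that group at $t_k$. The function $x\mapsto\log^2(e+x)$ is concave on $[0,\infty)$, and $\mathbb Ee^{\bar\omega_i}\le\exp(Cq^{10r})$. Jensen's inequality thus gives $\mathbb E\sum_i\Omega_i^2\le CNq^{20r}$. Put $\Gamma_i=\bar\omega_i+2\Omega_i$. By Lemma 1(ii) and (12), within each block,

$$\tilde P_{ij}\ge e^{-\Gamma_i}/s_i,\qquad\mathbb E\sum_i\Gamma_i^2\le CNq^{20r}. \tag{14}$$

*Step 2: Most agents have settled on a box.* Let $1-e_i$ be the largest mass that row $i$ of $\tilde P$ gives to a level-$(k+1)$ box. This row is the posterior of $\lambda_i$. Hence $\mathbb E[e_i\mid\mathcal F_{t_k}]$ is at most the conditional error probability of any estimate of the box of $y_{\lambda_i}$ from the path.

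We use the box containing

$$\hat y=(I_n-G'G^{-1})^{-1}(z'-G'G^{-1}z).$$

By (9), $y_{\lambda_i}-\hat y=(I_n-G'G^{-1})^{-1}\xi$. The operator norm of $G'G^{-1}$ for $\|\cdot\|_{G'^{-1}}$ is at most $1/4$. Since $\sqrt{1-t_{k+1}}=h_{k+1}/q$,

$$\mathbb E\bigl[\|\Lambda_{h_{k+1}}^{-1}(y_{\lambda_i}-\hat y)\|^2\bigm|\mathcal F_{t_k},\lambda_i\bigr]\le Cq^{-2}.$$

Let $\varrho_j$ be the distance from $y_j$ to the boundary of its box, after rescaling that box to a unit cube. Given $\lambda_i=j$, the error probability is at most $f_j=\min\{1,C/(q\varrho_j)^2\}$. The random shift makes the rescaled position of $y_j$ uniform. Thus $\mathbb P(\varrho_j\le x)\le2nx$ and $\mathbb Ef_j\le C/q$. Consequently,

$$\mathbb E\sum_ie_i\le\mathbb E\sum_{i,j}P_{ij}f_j\le\sum_{j=1}^N\mathbb Ef_j+\mathbb EE_0\le CN/q.$$

A group meets at most $Cq^r$ boxes. The entropy of the selection of agent $i$ is therefore at most $2\sqrt{e_i}+e_i\log(Cq^r)$. It follows that

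$$\mathbb E\sum_i\log(1/\pi_i)\le CNq^{-1/2}. \tag{15}$$

*Step 3: The selections nearly preserve the column sums.* Given $\mathcal F_{t_k}$, the rows of $\hat P$ are independent and have mean $P$. Subdivide the level-$(k+1)$ grid into $(h_kq^{-2-24r})$-boxes, which we call *cells*. The large groups occupy at most $Cm_kq^{26r^2}$ cells. Each cell has diameter at most $Cq^{-24r}$ for $\|\cdot\|_{G'^{-1}}$.

Call agent $i$ *good* if $\log K_{ij}(t_{k+1})$ varies by at most $1$ over the targets of each cell of its group. Given $\mathcal F_{t_k}$, this depends only on its own path. By (12), Lemma 3 and Markov's inequality, the expected number of other agents is at most $CNq^{-21r}$.

Let $v_j$ be $\beta_j$ divided by the sum of $\beta$ over the cell of $y_j$. For a good agent, $\hat P_{ij}\le3v_j$. Therefore

$$\operatorname{Var}\Bigl(\sum_i\hat P_{ij}1\{i\text{ good}\}\Bigm|\mathcal F_{t_k}\Bigr)\le3v_j\sum_iP_{ij}.$$

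The sum $\sum_jv_j$ is the number of occupied cells. By the Cauchy–Schwarz inequality and (7), the conditional standard deviations sum over $j$ to at most

$$C\,(Nm_kq^{26r^2})^{1/2}\le CNq^{-21r}.$$

The agents that are not good add at most twice their expected number to $\mathbb E\|(\hat P-P)^\top\mathbf 1\|_1$. With (13), we obtain

$$\mathbb EE_1\le CNq^{-21r},\qquad E_1:=\|\hat P^\top\mathbf 1-\mathbf 1\|_1. \tag{16}$$

*Step 4: Rounding.* The number of agents selecting a box equals the total mass of its columns in $\hat P$. Hence at most $E_1/2$ agents are reassigned. Set their rows to zero, and scale every column whose sum exceeds one down to sum one. The resulting matrix $P^\circ\le\hat P$ is supported on the new groups and has lost total mass $\Delta\le E_1$.

Let $\rho_i,\rho'_j\in[0,1]$ be its row and column deficits. In a new group $g$, both have the same sum $\Delta_g$. As in [15], put $R_{ij}=\rho_i\rho'_j/\Delta_g$ on this group, with $R=0$ there if $\Delta_g=0$. Then $Q=P^\circ+R$ is doubly stochastic and supported on the new groups.

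Put $U_{ij}=\tilde P_{ij}/\pi_i$. Then $Q\le U+R$ and $U\ge\tilde P$. Entrywise,

$$Q\log\frac QU\le(U+R)\log\Bigl(1+\frac RU\Bigr)\le R+R\log\Bigl(1+\frac R{\tilde P}\Bigr).$$

Let $s_g\ge\Delta_g$ be the size of the parent of $g$. By (14), $R_{ij}/\tilde P_{ij}\le s_ge^{\Gamma_i}/\Delta_g$. Since $\log(1+x)\le\sqrt x$,

$$\mathrm{KL}(Q\|\tilde P)\le\sum_i\log\frac1{\pi_i}+\sum_i\rho_i\Gamma_i+2\sum_g\sqrt{s_g\Delta_g}.$$

We have $\sum_i\rho_i^2\le\Delta$ and $\sum_gs_g\le Cq^rN$. By (14), (16) and the Cauchy–Schwarz inequality, the last two terms have expectation at most

$$Cq^{10r}(N\,\mathbb EE_1)^{1/2}\le CNq^{-1/2}.$$

Combining this with (11) and (15) proves the lemma. ∎

### C. Exact arrival and excess cost

**Theorem 1.** Suppose that Assumption 1 and (7) hold. Under multiscale Sinkhorn MPC, the agents converge almost surely to distinct targets as $t\uparrow1$, and

$$V(u)-V^*\le CN\sum_{k=0}^{L-1}q_k^{-1/2}. \tag{17}$$

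The same holds for the committed variant with $\varepsilon N\log b$ added to the right-hand side.

*Proof.* Since $m_L=0$, all groups are small after $t_L$. Lemma 2(iii) gives the convergence. Summing (4) over the intervals, and using Lemma 2(iii) and Lemma 4, gives

$$V(u)\le-\varepsilon\log Z_0(0)+CN\sum_kq_k^{-1/2}. \tag{18}$$

It remains to compare $Z_0(0)$ with $\operatorname{per}K(0)$. With $P=P(0)$, we have $\operatorname{per}K(0)=Z_0(0)\,e^N\operatorname{per}P$.

Partition the targets into at most $C\eta^{-n}$ cubes $X$ of side $\eta=N^{-1/(n+2)}$. Let $s_X$ be the number of targets in $X$. Let $P_i(X)$ and $\beta(X)$ be the sums of $P_{ij}$ and $\beta_j$ over these targets. The function $c_i(0,\cdot)$ is $C$-Lipschitz on the ball containing the targets. Hence

$$P_{ij}\le e^{C\eta}P_i(X)\beta_j/\beta(X)\qquad(y_j\in X).$$

Each map from agents to cubes with occupation numbers $s_X$ comes from $\prod_Xs_X!$ permutations. The products of the $P_i(X)$ over all such maps sum to at most one. Also $\prod_{y_j\in X}\beta_j/\beta(X)\le s_X^{-s_X}$ by the arithmetic–geometric mean inequality. Using $s!/s^s\le e^{-s+\sqrt s}$, we obtain

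$$\operatorname{per}P\le e^{C\eta N}\prod_X\frac{s_X!}{s_X^{s_X}}\le\exp\bigl(-N+C\eta N+C\sqrt{N\eta^{-n}}\bigr).$$

Thus $-\varepsilon\log Z_0(0)\le V^*+CN^{1-1/(n+2)}$. Since $q_0^p\le N$, this error is at most $CNq_0^{-1/2}$, and (17) follows.

For the committed variant, replace each permanent in (10) by the product along the chosen assignment. When a group of size $s\le b$ is created, this lowers $\log Z$ by at most $\log s!\le s\log b$. Each agent enters a small group once, and the large groups are unaffected. ∎

### D. Choice of the schedule

**Corollary 1.** Suppose that Assumption 1 holds and that the targets are at least $N^{-\chi}$ apart, for a fixed $\chi>0$. For large $N$, there is a design for which $b$ and $\sum_kq_k^p$ are polylogarithmic in $N$ and

$$(V(u)-V^*)/N\le C/\log N.$$

For the committed variant, the bound is $C\log\log N$. Here $C$ also depends on $\chi$.

*Proof.* Take $q_k=q=\lceil\log^4N\rceil$ and $b=q^p$. Let $L$ be the first index with $\sqrt n\,h_L<N^{-\chi}$. Then (7) holds and $L\le C\log N$. Apply Theorem 1. ∎

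For regular formations, the loss need not accumulate over the levels. In the rest of this section, the constants, including $q_*$, may depend on $\alpha$.

**Lemma 5.** Let the formation be $\alpha$-regular, and let $q_*$ be sufficiently large. Take integers $q\ge q_*$ and $\bar q\ge q\log^2N$, and suppose that $b:=q^{2p}<N$. Then some schedule satisfies (7), $q_k\le\bar q$, and

$$\sum_kq_k^{-1/2}\le Cq^{-1/2},\qquad L\le C\Bigl(\log\log N+\frac{\log N}{\log\bar q}\Bigr).$$

*Proof.* Put $\gamma=\min\{a/2,\alpha/(8p)\}$ and $g_l=\min\{\bar q,\lceil q^{(1+\gamma)^l}\rceil\}$. Let $L$ be minimal with $(g_0\cdots g_{L-1})^\alpha\ge N$. Set $q_k=g_{L-1-k}$ for $k\ge1$. Let $q_0$ be the smallest integer at least $q$ for which $Nh_L^\alpha\le1$.

Then $q_0\le g_{L-1}$. Moreover $Nh_L^\alpha\ge q^{-\alpha}$, by the minimality of $L$ if $q_0=q$, and by that of $q_0$ otherwise.

An $h_L$-box contains at most $2\kappa\le b$ targets, so $m_L=0$. The growth condition in (7) follows from $g_{l+1}\le2g_l^{1+\gamma}\le g_l^{1+a}$.

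For the last condition, let $l=L-1-k$, so that $q_k\le g_l$. If $g_l\le q^2$, then $m_kq_k^p\le m_kb\le N$. Otherwise, let $l'$ be the first index with $g_{l'}=g_l$. Then $(1+\gamma)^{l'}>2$, and all earlier terms are below $\bar q$. Hence

$$\log(Nh_k^\alpha)\ge\alpha\log(g_0\cdots g_{l'-1})\ge\alpha\frac{(1+\gamma)^{l'}-1}{\gamma}\log q\ge2p\log g_l.$$

Since $m_k\le3^n\kappa h_k^{-\alpha}$, this gives $m_kq_k^p\le N$ for large $q_*$.

Finally, $g_0\cdots g_{L-2}<N^{1/\alpha}$. At most $C\log\log N$ of these factors are below $\bar q$, and their inverse square roots sum to at most $Cq^{-1/2}$. At most $C\log N/\log\bar q$ of them equal $\bar q$, and these contribute at most $C\bar q^{-1/2}\log N\le Cq^{-1/2}$. Also $q_0^{-1/2}\le q^{-1/2}$. ∎

**Corollary 2.** Suppose that Assumption 1 holds, the formation is $\alpha$-regular, and $N$ is sufficiently large.

(i) Multiscale Sinkhorn MPC achieves

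$$(V(u)-V^*)/N\le C(\log N)^{-1/(4p)}$$

with $\sum_kq_k^p$ polylogarithmic in $N$, and with $O(N^2)$ operations per evaluation of the inputs.

(ii) For any fixed $\eta>0$, the committed variant achieves $(V(u)-V^*)/N\le C$ with $L\le C_\eta\log\log N$ and at most $N^\eta$ Sinkhorn iterations per instant.

*Proof.* Apply Theorem 1 and Lemma 5. For (i), take $q=\lfloor(\log_2N)^{1/(2p)}\rfloor$ and $\bar q=\lceil\log^3N\rceil$, so that $2^b\le N$. For (ii), take $q=q_*$ and $\bar q=\lfloor N^{\eta/p}\rfloor$. ∎

## VII. Fundamental limits of replanning

In this section, $n=1$, $A_i=0$, $B_i=1$ and $x_i^0\in[0,1]$. Constants depend only on $\varepsilon$.

We use a standard consequence of Girsanov's theorem [20]. Consider one agent on an interval $[t,t']$ with $t'<1$, conditionally on $\mathcal F_t$. The relative entropy of its path law under $u_i$, with respect to its law under a Lipschitz feedback $f$, is at most

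$$\varepsilon^{-1}\,\mathbb E\Bigl[\int_t^{t'}(u_i-f)^2\Bigm|\mathcal F_t\Bigr]. \tag{19}$$

### A. Number of coordination instants

We say that a controller *has $L$ coordination instants* if there are deterministic times $0=t_0<\dots<t_L<t_{L+1}=1$ with the following property. For each $k$, given $\mathcal F_{t_k}$, the paths of the agents on $[t_k,t_{k+1})$ are independent.

This permits unlimited communication and computation at each $t_k$, and arbitrary local feedback in between. The committed variant is of this type.

**Theorem 2.** Let $y_j=j/N$. Every admissible controller with $L$ coordination instants satisfies

$$(V(u)-V^*)/N\ge c\,2^{-L}\log N-C.$$

Together with Corollary 2(ii), this shows that a bounded excess per agent on this formation takes exactly order $\log\log N$ instants.

*Proof.* Let $t_*=1-N^{-2}$ and $\Theta=1+V_{t_*}(u)/N$. By Proposition 2, it suffices to show that $\log N\le C2^L\Theta$. Replace each $t_k$ by $\min\{t_k,t_*\}$ and discard repetitions. Put $n_k=N\sqrt{1-t_k}$. This sequence falls from $N$ to $1$ in at most $L+1$ steps.

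For $t\le t_*$, the dynamics give $\mathbb E\|x(t_*)-x(t)\|^2\le CN\Theta(1-t)$. Together with the terminal term of $V_{t_*}$, this yields

$$\mathbb E\min_\sigma\sum_i(x_i(t)-y_{\sigma(i)})^2\le CN\Theta(1-t). \tag{20}$$

Fix $k$. Write $x_i=x_i(t_{k+1})$, let $\sigma$ be a minimizer in (20), and put

$$\varphi(z)=\#\{i:x_i\le z\}-\#\{j:y_j\le z\}.$$

At least $|\varphi(z)|$ matched pairs straddle $z$ with their targets on the same side. These targets are at least $1/N$ apart. Their distances from $z$ therefore sum to at least $|\varphi(z)|(|\varphi(z)|-1)/(2N)$. Integration gives

$$\int|\varphi|(|\varphi|-1)\,dz\le N\sum_i(x_i-y_{\sigma(i)})^2.$$

Also $\int|\varphi|\le\sum_i|x_i-y_{\sigma(i)}|\le\frac12+\frac N2\sum_i(x_i-y_{\sigma(i)})^2$. Hence (20) gives $\mathbb E\int\varphi^2\le C\Theta n_{k+1}^2$.

Given $\mathcal F_{t_k}$, let $F_i$ be the distribution function of $x_i$, and let $\mu_i$ be its mean absolute deviation from its mean. By independence,

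$$\mathbb E\Bigl[\int\varphi^2\Bigm|\mathcal F_{t_k}\Bigr]\ge\sum_i\int F_i(1-F_i)\ge\frac12\sum_i\mu_i.$$

The last step uses that $2\int F_i(1-F_i)$ is the mean distance between two independent copies of $x_i$. Thus

$$\frac1N\sum_i\mathbb E\mu_i\le C\Theta n_{k+1}^2/N. \tag{21}$$

Such small deviations cost energy. A law with mean absolute deviation $\mu_i$ has differential entropy at most $\log(2e\mu_i)$. The uncontrolled transition density is at most $(\pi\varepsilon(t_{k+1}-t_k))^{-1/2}$. By (19) with $f=0$,

$$\mathbb E\Bigl[\int_{t_k}^{t_{k+1}}u_i^2\Bigm|\mathcal F_{t_k}\Bigr]\ge\varepsilon\log\frac{c\sqrt{t_{k+1}-t_k}}{\mu_i}.$$

Average over $i$, take expectations, and use Jensen's inequality and (21). We obtain

$$\Theta\ge\varepsilon\log\frac{c\,(n_k^2-n_{k+1}^2)^{1/2}}{\Theta n_{k+1}^2}.$$

Since $\Theta\ge1$ and $n_{k+1}\ge1$, this implies $\log n_k\le2\log n_{k+1}+C\Theta$. Iterating gives $\log N\le C2^{L+1}\Theta$. ∎

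### B. Necessity of the regularization

Call a controller *unregularized* if $u_i=u_i^{\rm MPC}(t,\hat y_i(t))$, where $\hat y_i(t)$ is always one of the targets. This includes solving the exact assignment problem at every time.

**Theorem 3.** For the Cantor formation with $N=2^M$, $M\ge1$, every admissible unregularized controller satisfies

$$(V(u)-V^*)/N\ge c\log N-C.$$

*Proof.* Put $H(t,x)=\sum_je^{-(y_j-x)^2/(\varepsilon\tau)}$. Let $\bar y(t,x)$ be the mean of the targets with these weights. Apply (4) to $Z=\prod_iH(t,x_i)\ge K_{\max}$. Since $Z(0)\le N^N$, Proposition 1 gives

$$V(u)\ge V^*-CN+\sum_i\mathcal I_i,\qquad\mathcal I_i=\mathbb E\int_0^1\frac{(\hat y_i(t)-\bar y(t,x_i))^2}{\tau^2}\,dt.$$

Fix an agent and drop its index. It suffices to show that $\mathcal I\ge cM$, and we may assume $\mathcal I\le M$.

Let $\mu\in(0,1)$ be a small constant, chosen below. For $0\le l<M$, put $\ell=3^{-l}$ and consider the time window $\mu\ell^2/9\le\tau\le\mu\ell^2$. By the single-agent version of (4), the expected energy in all these windows is at most $CM$. Hence some window has expected energy at most $C$ and contributes $\mathcal I'\le3\mathcal I/M$ to $\mathcal I$. We show that $\mathcal I'\ge c$.

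Each stage-$l$ interval contains $2^{M-l}$ targets. They are symmetric about its midpoint $o$, and none is within $\ell/6$ of $o$. All other targets are at least $3\ell/2$ from $o$. Any interval of length $\ell$ contains at most $2^{M-l+1}$ targets.

Let $\mathcal A$ be the set of points within $\mu^2\ell$ of such a midpoint. Take $t$ in the window and $x\in\mathcal A$ near $o$. Two mirror-image targets in the interval of $o$ have weights with ratio at most $e^{18\mu/\varepsilon}$. For small $\mu$, the targets outside this interval contribute at most $C\ell e^{-1/(2\varepsilon\mu)}$ to $|\bar y-o|$, as one sees by summing over intervals of length $\ell$.

We can therefore fix $\mu$ so small that $|\bar y-o|\le\ell/12$. Then, throughout the window,

$$|\hat y-\bar y|\ge\ell/12\ \text{ and }\ H\ge c\,2^{M-l}\ \text{ on }\mathcal A,\qquad H\le C2^{M-l}\ \text{ on }\mathbb R. \tag{22}$$

Since $u=(\hat y-x)/\tau$, the energy bound gives a time $t'$ with $1-t'\in[\mu\ell^2/2,\mu\ell^2]$ and $\mathbb E(\hat y(t')-x(t'))^2\le C\ell^2$. With probability at least $1/2$, the state $x(t')$ is thus within $C\ell$ of $\mathcal A$.

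Now let $1-t\in[\mu\ell^2/9,\mu\ell^2/4]$. If the agent applied $u^Z$ from time $t'$, its transition density to time $t$ would be the uncontrolled Gaussian density multiplied by

$$\sqrt{\frac{1-t'}{1-t}}\;\frac{H(t,\cdot)}{H(t',x(t'))}.$$

By (22), it would be in $\mathcal A$ at time $t$ with probability at least a constant $c_1>0$. By (19) and Pinsker's inequality, the actual probability is at least $c_1-\sqrt{\mathcal I'/(2\varepsilon)}$.

If this bound is below $c_1/2$, then $\mathcal I'\ge\varepsilon c_1^2/2$. Otherwise, integrating the first bound of (22) over these times $t$ gives $\mathcal I'\ge c$. ∎

## VIII. Conclusion

For linear agents with noise in the input channels, the regularization parameter of Sinkhorn MPC has a natural value: twice the noise intensity. With this value, a shrinking horizon and recursive splitting, the controller has no terminal bias. On regular formations, it recovers all but $o(1)$ of the $\varepsilon\log N+O(1)$ per agent that replanning can save. In the worst case over these formations, a bounded excess per agent requires order $\log\log N$ prescribed coordination instants, and unregularized reassignment cannot achieve it at all.

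The results concern this finite-horizon variant, not the receding-horizon scheme of [1]. They are asymptotic in $N$ at a fixed noise level and dimension. The exponent $p$ has not been optimized, and the stated schedules are too conservative for direct use. Practical constants, bounds uniform in small noise, and state constraints remain open.
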